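# How Faithful Can a Low-Sensitivity Influence Function Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

To explain aggregate query answers under differential privacy (DP), DPXPlain replaces an intervention-based score of explanation predicates by an influence function of low sensitivity. We determine how much of the original ranking any such replacement can retain. A function of sensitivity 1 has *margin* $\alpha$ if it preserves, with a gap of at least $g$, every comparison of two predicates that survives $\alpha$ tuple changes. Consider singleton predicates over $m\ge2$ attributes with $N\ge2$ values each, at most $n$ tuples, and $1\le g\le n$. We prove that the best possible margin is

$$\Theta\Big(\min\big\{\,gmN,\ (g^2mn)^{1/3},\ (gn)^{1/2}\,\big\}\Big)$$

for the Scorpion score with COUNT, SUM or AVG, and for the plain intervention effect with AVG. The upper bound holds for every score given by a fixed arithmetic formula in sums of functions of the group and the aggregate value. These four scores are therefore the hardest of their kind.

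We also study one-shot top-$k$ selection for these scores, with $m\ge 2k$ binary attributes, one predicate per attribute, and noise scale $12\le\sigma\le n/k^2$. Every influence function then needs margin $\Omega(k\sigma)$, whereas rescoring after each selection achieves $O(\sigma\log m)$ with the same privacy budget.

## 1 Introduction

*Differential privacy* [8] lets an analyst query sensitive data at the price of noise that grows with the sensitivity of the query. When the quantity of interest is too sensitive, a common remedy is to design a less sensitive one that ranks the candidates in a similar way [9, 23].

*Explanations* of query answers are a natural use of this remedy. Intervention-based systems [18, 22] score a predicate by how much the answer moves when the tuples satisfying it are removed. Tao, Gilad, Machanavajjhala and Roy [20] brought this approach to DP in DPXPlain. They observe that the score of Scorpion [22] is too sensitive, and pose the design of a low-sensitivity influence function as a core problem (their Problem 2). Their top-$k$ predicates, influence intervals and rank intervals all refer to the function they design.

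That function ranks predicates differently from the score that inspired it. One may hope that a better design would disagree only on comparisons that a few tuples can reverse, since DP cannot resolve those anyway. In this paper we show that no such design exists, and we find the best that can be done. The obstacle is visible in an example.

**Example 1.1.** For a COUNT query, a predicate that selects $x$ tuples of the first group and $y$ of the second has Scorpion score $(x-y)/\max(x,y)$. Take predicates $q_1,\dots,q_{2000}$ and $u$, each on its own attribute.

| predicate | $x$ | $y$ | score |
|---|---|---|---|
| $q_i$, in both $D$ and $D'$ | $10^6$ | $10^6-250i$ | $i/4000$ |
| $u$ in $D$ | 250 | 0 | $1$ |
| $u$ in $D'$ | 0 | 250 | $-1$ |

In either database, every comparison survives 100 insertions or deletions. Yet $u$ passes from the top of the list to the bottom when 500 tuples are rewritten, which takes 1000 insertions and deletions. Suppose a function $F$ of sensitivity 1 gives every comparison a gap $g$. Then $F(u)-F(q_1)$ falls by at least $2001g$, but it can fall by at most 2000. So $g<1$, and some comparison that survives 100 changes is lost in noise of constant scale.

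### Our Contributions

Write $\Phi=\min\{gmN,(g^2mn)^{1/3},(gn)^{1/2}\}$, with the parameters as in the abstract.

- We show that every influence function has margin $\Omega(\Phi)$ for four intervention-based scores (Theorem 4.2). If the function is itself chosen from the data under $\rho$-zCDP, the margin is still $\Omega(\min\{\Phi,\sqrt{m/\rho}\})$ (Theorem 4.3).
- We show that margin $O(\Phi)$ is attainable for every *arithmetic* score (Definition 4.4), even a discontinuous one or one of unbounded sensitivity (Theorem 4.7). The constant depends on the score.
- We show that some such assumption is needed. For the effect of a MEDIAN query with $m\ge n$ attributes and $n+1$ equally spaced aggregate values, the best margin is $\Theta((gn^2)^{1/3})$ (Proposition 4.9).
- We determine, up to a factor $O(\log m)$, the best margin of one-shot top-$k$ selection over all influence functions. This is for the four scores, $m\ge2k$ binary attributes with one predicate each, and noise scale between 12 and $n$ (Theorem 4.10).

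The lower bounds limit the design pattern of DPXPlain, and Proposition 4.11 shows that other private mechanisms can do better. All results are worst-case bounds, and we have not optimized their constants.

## 2 Preliminaries

We use the single-table model of [20]. A database $D$ is a bag of tuples with a group-by attribute $A_{gb}$, an aggregate attribute $A_{agg}$, and $m\ge2$ further attributes $A_1,\dots,A_m$ with domain $\{0,\dots,N-1\}$, where $N\ge2$. All domains are finite, and $\{0,1\}\subseteq\mathrm{dom}(A_{agg})\subseteq[0,1]$. The query has no WHERE clause, and the user compares groups 1 and 2.

Unless we say otherwise, $\mathcal P$ consists of the $mN$ singleton predicates $A_j=v$, which is the default in [20]. We write $p(D)$ for the tuples satisfying $p$ and $D^{(i)}$ for the tuples of group $i$. The distance $\mathrm{dist}(D,D')$ is the least number of insertions and deletions that turn $D$ into $D'$.

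**Intervention Scores.** Let $\mathrm{diff}(D)=agg(D^{(1)})-agg(D^{(2)})$. The *effect* and the *Scorpion score* of $p$ are

$$E(p;D)=\mathrm{diff}(D)-\mathrm{diff}(\neg p(D)),\qquad S(p;D)=\frac{E(p;D)}{M(p;D)},$$

where $M(p;D)=\max\{|p(D^{(1)})|,|p(D^{(2)})|\}$. Division by zero gives 0. The score $S$ is Equation (2) of [20]. The *four intervention scores* are $S$ for COUNT, SUM and AVG, and $E$ for AVG. For COUNT and SUM, $E$ already has sensitivity 1.

**Differential Privacy.** A function has sensitivity $\Delta$ if it changes by at most $\Delta$ between any two databases at distance 1. After rescaling, an *influence function* is any real function $F(p;D)$ that has sensitivity 1 for each $p$. It may depend on the whole database and on all the parameters.

A mechanism is $\rho$-zCDP [3] if, for all $\lambda>1$, its output distributions on databases at distance 1 have Rényi divergence of order $\lambda$ at most $\rho\lambda$.

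**Proposition 2.1** ([3, 4, 16]). *The following hold.*

1. *Budgets add under adaptive composition.*
2. *On databases at distance $L$, the output distributions of a $\rho$-zCDP mechanism have KL divergence at most $\rho L^2$.*
3. *Adding independent $N(0,\Delta^2/2\rho)$ noise to each entry of a vector of $\ell_2$-sensitivity $\Delta$ is $\rho$-zCDP.*
4. *For an influence function $F$, sampling $p$ with probability proportional to $e^{F(p;D)/\sigma}$ is $1/(2\sigma^2)$-zCDP.*

**One-shot Top-$k$.** DPXPlain selects predicates with the mechanism of [7]. It adds independent Gumbel noise of scale $\sigma=\sqrt{k/(2\rho)}$ to each $F(p;D)$ and lists the $k$ predicates with the largest results. This is $\rho$-zCDP.

## 3 Faithful Influence Functions

In this section we make precise what it means to retain a ranking, and state the problems that we solve. A *score* is any real function $J(p;D)$, with no bound on its sensitivity.

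**Definition 3.1 (Robust Comparison).** For an integer $r\ge0$, we write $p\succ_r q$ at $D$ if $J(p;D')>J(q;D'')$ for all $D',D''$ within distance $r$ of $D$.

This is the comparison of influence lower and upper bounds in Appendix C.2 of [20]. It is an interval order [10], and in particular it is transitive. The triangle inequality gives

$$p\succ_{r+r'}q\text{ at }D,\quad \mathrm{dist}(D,D')\le r'\quad\Longrightarrow\quad p\succ_r q\text{ at }D'.\tag{1}$$

Preserving the order alone is too easy, because a small multiple of any bounded score has low sensitivity. The gaps must also be large enough to survive the noise.

**Definition 3.2 (Faithfulness).** For an integer $\alpha\ge1$, an influence function $F$ is *$(\alpha,g)$-faithful at $D$* if $p\succ_\alpha q$ at $D$ implies $F(p;D)\ge F(q;D)+g$.

**Problem 1 (Optimal Margin).** Find the least $\alpha$, denoted $\alpha^*_J(n,g)$, for which a single influence function is $(\alpha,g)$-faithful at every database with at most $n$ tuples.

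A system that shows only $k$ predicates need not get every comparison right, so we treat that task separately.

**Definition 3.3 (Closed and Consistent Outputs).** A list of $k$ distinct predicates is *$\alpha$-closed* at $D$ if, whenever $q$ is listed and $p\succ_\alpha q$, the predicate $p$ is also listed. It is *$\alpha$-consistent* if, moreover, every such $p$ is listed before $q$.

**Problem 2 (Optimal Margin for Top-$k$).** Find the least $\alpha$ for which one-shot top-$k$, run with some influence function, returns an $\alpha$-closed (or $\alpha$-consistent) list with probability at least $2/3$ on every database with at most $n$ tuples.

## 4 Bounding Faithfulness Under DP

Sections 4.1–4.3 address Problem 1 and Section 4.4 addresses Problem 2. Throughout, $1\le g\le n$, so that $g\le\Phi\le n$. Proofs that are not given here are in Appendix A.

### 4.1 Lower Bounds for Intervention Scores

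We first isolate the argument of Example 1.1.

**Lemma 4.1.** *Suppose that $u\succ_\alpha q_K\succ_\alpha\dots\succ_\alpha q_1$ at $D$ and $q_1\succ_\alpha u$ at $D'$. If an influence function is $(\alpha,g)$-faithful at both databases, then $(K+1)g\le2\,\mathrm{dist}(D,D')$.*

*Proof.* The difference $F(u;\cdot)-F(q_1;\cdot)$ has sensitivity 2. It is at least $Kg$ at $D$ and at most $-g$ at $D'$. ∎

**Theorem 4.2.** *For each of the four intervention scores, $\alpha_J^*(n,g)>\Phi/6400$.*

Intuitively, a predicate that selects only $O(\alpha)$ tuples can cross the whole ranking in $O(\alpha)$ changes. For the AVG effect, a predicate that leaves only $O(\alpha)$ tuples can do the same. It remains to build a long chain for it to cross. Our chain of length $K$ uses predicates that select about $K\alpha$ tuples each, so we need

$$K\lesssim mN,\qquad K^2\alpha\lesssim mn,\qquad K\alpha\lesssim n.$$

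Setting $K\approx\alpha/g$ gives the three terms of $\Phi$.

**Choosing the function privately.** The hard databases all have the same query answer, so tuning $F$ to that answer does not help. A system could instead spend some budget on learning which predicates are small, and design $F$ afterwards. The next theorem limits every such strategy.

**Theorem 4.3.** *Fix one of the four intervention scores. Suppose that a $\rho$-zCDP mechanism outputs an influence function, and that for every input $D$ with $|D|\le n$ this function is $(\alpha,g)$-faithful at $D$ with probability at least $2/3$. Then*

$$\alpha\ge\min\{\Phi,\sqrt{m/\rho}\}/6400.$$

*If $A_{agg}$ is binary, $\alpha=O(1+\sqrt{m\log(mN)/\rho})$ is attainable.*

The second part simply publishes noisy counts for all predicates. Up to the logarithm, a data-dependent design helps only when the budget is large enough for that.

### 4.2 An Upper Bound for Every Arithmetic Score

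We now show that no score in a broad class is harder. The class is modeled on the arithmetic combinations in Appendix C.4 of [20].

**Definition 4.4 (Arithmetic Score).** A score is *arithmetic* if

$$J(p;D)=f\Big(\sum_{t\in p(D)}w(t),\ \sum_{t\in D}w(t)\Big).$$

Here $w(t)\in\mathbb R^d$ depends only on $t.A_{gb}$ and $t.A_{agg}$. The function $f:\mathbb R^{2d}\to\mathbb R$ is a fixed formula built from real constants, $+,-,\times,/,\exp,\log$, and case distinctions on inequalities.

The four intervention scores are arithmetic. For a tuple with aggregate value $v$, take $w=(v,1-v,0,0)$ in group 1, $w=(0,0,v,1-v)$ in group 2, and $w=0$ otherwise. Odds ratios, $\chi^2$ statistics, mutual information and the effect on a variance are further examples.

The proof has two steps. The first shows that long chains are the only obstacle.

**Lemma 4.5.** *Let $J$ be any score and $r\ge1$ an integer. If every $\succ_r$-chain at every database with at most $n+r$ tuples has at most $r/g$ elements, then $\alpha^*_J(n,g)\le2r$.*

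*Proof.* Let $H(p;D')$ be the number of elements in a longest $\succ_r$-chain strictly below $p$ at $D'$. Using McShane's envelope [15], define

$$F(p;D)=\max_{D'}\big[\min\{gH(p;D'),\,r\}-\mathrm{dist}(D,D')\big].$$

The choice $D'=D$ gives a nonnegative value, so the maximum is attained within distance $r$ of $D$. As a maximum of functions of sensitivity 1, $F$ has sensitivity 1.

Let $|D|\le n$ and $p\succ_{2r}q$ at $D$, and let $D'$ attain the maximum for $q$. By (1), $p\succ_rq$ at $D'$, so $H(p;D')\ge H(q;D')+1$. Since $|D'|\le n+r$, the truncation at $r$ has no effect at $D'$. Hence $F(p;D)\ge F(q;D)+g$. ∎

The second step shows that chains are short.

**Lemma 4.6.** *For every arithmetic score there is a constant $C_1\ge1$, depending only on $f$ and $w$, with the following property. For $r\ge C_1$, every $\succ_r$-chain at a database with at most $n'$ tuples has at most*

$$C_1\Big(1+\min\big\{n'/r,\ \sqrt{mn'/r}\big\}\Big)$$

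*elements.*

A chain gives disjoint cubes of side about $r$ in the $d$-dimensional space of sums. Counting volume would give only $(n'/r)^d$. To remove the exponent, we choose new cubes that lie along a single curve with a bounded number of monotone pieces. Such a curve has length $O(n')$.

**Theorem 4.7.** *Every arithmetic score has $\alpha_J^*(n,g)\le C\Phi$, where $C$ depends only on $f$ and $w$. For the four intervention scores, $C$ is an absolute constant.*

*Proof.* Let $r=\lceil3C_1\Phi\rceil$ and $n'=n+r$, so that $n'/r\le2n/\Phi$. By Lemma 4.6, the length $K$ of any chain satisfies

$$gK\le\min\Big\{gmN,\ \ C_1g\big(1+\sqrt{2mn/\Phi}\big),\ \ C_1g\big(1+2n/\Phi\big)\Big\}.$$

Whichever of its three terms $\Phi$ equals, the corresponding term here is at most $3C_1\Phi\le r$. Now apply Lemma 4.5. ∎

We do not claim that this function can be computed efficiently. For COUNT and SUM, however, a floor on the denominator of $S$ attains the last term of $\Phi$. It is therefore optimal up to a constant when $m\ge\sqrt{n/g}$.

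**Proposition 4.8.** *Let $J=S$ for COUNT or SUM, and let $\tau=3\sqrt{gn}$. Then $F=\tau E/(2\max\{M,\tau\})$ has sensitivity 1 and is $(\lceil2\tau\rceil+1,g)$-faithful at every database with at most $n$ tuples.*

### 4.3 A Harder Score: MEDIAN

Theorem 4.7 fails for general scores. We use the lower median, and let the empty bag have median 0.

**Proposition 4.9.** *Let $J=E$ for MEDIAN, with $m\ge n$ and $\mathrm{dom}(A_{agg})=\{0,\frac1n,\dots,1\}$. Then $\alpha_J^*(n,g)=\Theta((gn^2)^{1/3})$.*

The reason is that each group supports about $n/\alpha$ robustly different medians. Their differences form a chain of length about $(n/\alpha)^2$.

### 4.4 Private Top-$k$ Explanations

In this subsection the attributes are binary, $\mathcal P=\{A_j=1: j\le m\}$, and $m\ge2k$. The lower bound is for closed lists, so it is unaffected by the final sorting step of DPXPlain. The upper bounds are for consistent lists.

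**Theorem 4.10.** *Fix one of the four intervention scores. Let $12\le\sigma\le n$ and $\Psi=\min\{k\sigma,\sqrt{\sigma n}\}$. There are absolute constants $c,C>0$ such that the following hold for one-shot top-$k$ with noise scale $\sigma$.*

1. *For every influence function and every integer $1\le\alpha\le c\Psi$, there is a database with at most $n$ tuples on which the output is $\alpha$-closed with probability less than $2/3$.*
2. *For some influence function and some $\alpha\le C\Psi\log m$, the output is $\alpha$-consistent with probability at least $2/3$ on every database with at most $n$ tuples.*

For the first part, we push a chain of $K$ predicates out of the top $k$ in $O(\alpha)$ steps. Each of them is selected with intermediate probability for $\Omega(\sigma)$ steps. Because the noise is independent, only a bounded number can be in this state at once without violating closedness. Hence $K\sigma=O(\alpha)$.

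This loss comes from fixing the influence function. The inverse sensitivity idea [2], which [20] applies to ranks, avoids it if we rescore after every selection.

**Proposition 4.11.** *For every score there is a $\rho$-zCDP mechanism whose output is $\lceil\sigma\ln(3km)\rceil$-consistent with probability at least $2/3$ on every database, where $\sigma=\sqrt{k/(2\rho)}$.*

### 4.5 Putting it All Together

Theorems 4.2 and 4.7 settle Problem 1 for the scores that motivate DPXPlain.

**Theorem 4.12.** *For singleton predicates, $m,N\ge2$ and $1\le g\le n$, each of the four intervention scores has*

$$\alpha^*_J(n,g)=\Theta\big(\min\{gmN,\ (g^2mn)^{1/3},\ (gn)^{1/2}\}\big).$$

For Problem 2, take the setting of Theorem 4.10 with $n\ge k^2\sigma$. Even the best influence function then loses a factor $\Omega(k/\log m)$ in margin against rescoring at the same privacy budget.

## 5 Related Work

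To our knowledge, no earlier work bounds the ranking accuracy of all low-sensitivity replacements of a given score.

**Explanations for query results.** Intervention-based explanations are due to Wu and Madden [22] and Roy and Suciu [18]. DPXPlain [20] is the closest work to ours. It bounds the sensitivity of one influence function and proves utility guarantees relative to that function.

**Replacing a sensitive score.** PrivBayes [23] uses hand-designed substitutes for mutual information. The generalized exponential mechanism [17] and local dampening [9] convert a score into one of sensitivity 1, so Theorem 4.2 applies to the functions they produce. Antonova et al. [1] exhibit inputs on which particular conversions favor the wrong candidate. Sensitivity preprocessing [5] and privacy wrappers [14] aim to preserve the values of a function. Our lower bounds hold even though only the order must be preserved.

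**Private selection.** Lower bounds such as that of Steinke and Ullman [19] apply to all mechanisms, but concern scores that already have low sensitivity. They do not capture the cost of the replacement. Hillebrand et al. [12] study the margin needed to select the winner of an election privately. Theorem 4.3 combines our construction with a standard packing argument [3, 11].

**Tame geometry.** Lemma 4.6 relies on o-minimality [6, 21]. The idea of following a definable curve through the level sets of a function comes from work on gradient inequalities, notably that of Kurdyka [13].

## 6 Future Work

Several questions remain. Our lower bounds use singleton predicates, and the optimal margin for conjunctions is open. It would be useful to compute a function as good as that of Theorem 4.7 efficiently, and to characterize the arithmetic scores that admit margin $O(g)$. Finally, we have not measured how often long chains occur together with very small or very large predicates in real data.

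## A Theorems and Proofs

### A.1 Lower Bounds

Let $\alpha,K\ge1$ be integers with $6400K\alpha\le n$. Put

$$h=\lfloor n/4\rfloor\ge n/8,\qquad b=50\alpha,\qquad a=4Kb\le h/4.$$

The *class* of a tuple is the pair (group, aggregate value). A *base database* has exactly $h$ tuples in each of the classes $(1,0),(1,1),(2,0),(2,1)$, and no others. We mark $b$ tuples in each class.

A predicate has *type* $(x,y)$ if it selects $x$ tuples of class $(1,1)$, $y$ tuples of class $(2,1)$, and nothing else. We use three kinds of predicates.

- For $1\le i\le K$, *rung $i$* is a predicate $q_i$ of type $(a,a-ib)$.
- A *high* predicate for $S$ selects exactly the marked tuples of class $(1,1)$. For $E$, it selects everything except the marked tuples of classes $(1,0)$ and $(2,1)$.
- A *low* predicate for $S$ selects exactly the marked tuples of class $(2,1)$. For $E$, it selects everything except the marked tuples of classes $(1,1)$ and $(2,0)$.

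High and low predicates agree outside the $4b=200\alpha$ marked tuples.

**Lemma A.1.** *For each of the four intervention scores, at any base database,*

$$\text{high}\succ_\alpha q_K\succ_\alpha\dots\succ_\alpha q_1\succ_\alpha\text{low}.$$

*Proof.* Let $\tilde E=E$ for COUNT and SUM, and $\tilde E=4hE$ for AVG. Let $\tilde S=\tilde E/M$. These are fixed positive multiples of $E$ and $S$, so they define the same comparisons.

A predicate of type $(x,y)$ has $\tilde E=\psi(x)-\psi(y)$. Here $\psi(x)=x$ for COUNT and SUM, while for AVG

$$\psi(x)=4h\Big(\frac12-\frac{h-x}{2h-x}\Big)=\frac{x}{1-x/(2h)}.$$

In all cases $1\le\psi'\le4/3$ on $[0,h/4]$.

Take such a predicate with $2\alpha\le M\le h/4$, and make at most $\alpha$ changes to the database. Each change moves $M$ by at most 1 and $\tilde E$ by at most 8. For AVG, this is because it affects at most two averages, each over at least $h$ values in $[0,1]$. Since $|\tilde E|\le2M$ initially, the new values satisfy

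$$|\tilde E'-\tilde E|\le8\alpha,\qquad|\tilde S'-\tilde S|\le\frac{|\tilde E'-\tilde E|+|\tilde S|\,|M'-M|}{M'}\le\frac{20\alpha}{M}.\tag{2}$$

**(1) Rungs.** All rungs have $M=a$ and $0\le\tilde E\le a/3$. From one rung to the next, $\tilde E$ increases by at least $b=50\alpha$. So (2) gives $q_{i+1}\succ_\alpha q_i$ for both $E$ and $S$.

**(2) High and low, for $S$.** By (2), within distance $\alpha$ every rung has $|\tilde S|\le1/3+1/10<0.6$. A high predicate has $\tilde S\ge1-20\alpha/b=0.6$ there, and a low one has $\tilde S\le-0.6$.

**(3) High and low, for the AVG effect.** Within distance $\alpha$, every rung has $|E|\le(a/3+8\alpha)/(4h)\le1/16$. At the base database, a high predicate has $E=1$ and a low one has $E=-1$. Each change affects at most two averages of at least $49\alpha$ values, so these effects move by at most $2/49$ in total. ∎

**Proof of Theorem 4.2.** Let $\alpha$ be an integer with $1\le\alpha\le\Phi/6400$. Put $K=\max\{1,\lfloor800\alpha/g\rfloor\}$, so that $(K+1)g>800\alpha$. Then

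$$K\le mN/4,\qquad6400K^2\alpha\le mn,\qquad6400K\alpha\le n.$$

For $K=1$ these follow from $mN\ge4$ and $\Phi\le n$. Otherwise $K\le800\alpha/g$, and they follow from the three terms of $\Phi$ in turn.

Let $\mu=\lfloor m/2\rfloor$. We place the rungs on the attributes $A_{\mu+1},\dots,A_m$. One attribute can hold $\min\{N-1,\lfloor h/a\rfloor\}$ rungs on disjoint sets of tuples, with value 0 on all other tuples. The total capacity is at least

$$\frac m2\min\Big\{\frac N2,\frac h{2a}\Big\}\ge\min\Big\{\frac{mN}4,\frac{mn}{6400K\alpha}\Big\}\ge K.$$

For $\omega\in\{0,1\}^\mu$, let $D_\omega$ be the base database with these rungs in which, for each $j\le\mu$, the predicate $A_j=1$ is high if $\omega_j=1$ and low if $\omega_j=0$. Tuples that it does not select have $A_j=0$.

Any two of these databases differ only in marked tuples, so their distance is at most $400\alpha$. If they are distinct, some predicate is high in one and low in the other. By Lemmas A.1 and 4.1, no influence function is $(\alpha,g)$-faithful at two of them. ∎

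**Proof of Theorem 4.3.**

**(1) Lower bound.** We may assume $\alpha\le\Phi/6400$. By the previous proof, the $2^\mu$ events "the output is faithful at $D_\omega$" are disjoint. On input $D_{0\cdots0}$, one of them has probability at most $2^{-\mu}$. On its own input $D_\omega$, that event has probability at least $2/3$. Data processing and Proposition 2.1(2) give

$$\rho(400\alpha)^2\ \ge\ \tfrac23\ln\frac{2/3}{2^{-\mu}}+\tfrac13\ln\frac{1/3}{1-2^{-\mu}}\ \ge\ \frac\mu{20}.$$

For $\mu=1$ the middle expression exceeds $0.056$. For $\mu\ge2$ it is at least $(2\mu/3-1)\ln2\ge(\mu/6)\ln2$. Since $\mu\ge m/3$, we get $\alpha\ge\sqrt{m/\rho}/6400$.

**(2) Upper bound.** For each of the four classes, release its size and the number of its tuples that satisfy each predicate. This vector has $\ell_2$-sensitivity $\sqrt{m+1}$. With Gaussian noise, all errors are $O(\sqrt{m\log(mN)/\rho})$ with probability at least $2/3$.

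For each $p$, subtract and round to nonnegative integers to estimate how many tuples of each class do and do not satisfy $p$. These eight numbers are the exact counts of some database $D_p$ within distance $O(1+\sqrt{m\log(mN)/\rho})$ of $D$, and they determine $J(p;D_p)$. Sort the predicates by increasing $J(p;D_p)$, and output the constant function that assigns to $p$ its position times $g$. By Definition 3.1, it is faithful at $D$ with the stated margin. ∎

### A.2 Upper Bounds

**Proof of Lemma 4.6.** We first normalize $w$. Restrict to the span of its finitely many values; if the span is zero, the score is constant and there is nothing to prove. Among these values choose a basis of largest absolute determinant. In this basis every unit vector is a value of $w$, and $w(t)\in[-1,1]^d$ by Cramer's rule. The change of basis keeps $f$ arithmetic. The map $w$ given for the intervention scores is already normalized, so their constants are absolute.

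Let $C_0$ be the constant of Lemma A.3 below, and let $L=\lfloor r/d\rfloor$. If $C_1$ is large enough, then $L\ge C_0$ and $L\ge r/(2d)$.

Fix a predicate $p$ and $y\in\{0,\dots,L\}^d$. For each $i\le d$, insert $L$ tuples whose $w$ is the $i$-th unit vector, exactly $y_i$ of which satisfy $p$. This is possible because $w$ and $p$ depend on different attributes. The new database is within distance $r$ of $D$. Its total sum is $z=\sum_{t\in D}w(t)+(L,\dots,L)$, which depends on neither $p$ nor $y$. As $y$ varies, its sum over the tuples satisfying $p$ ranges over the grid

$$Q(p)=\sum_{t\in p(D)}w(t)+\{0,\dots,L\}^d\subseteq[-R,R]^d,\qquad R=|p(D)|+L.$$

If $p\succ_rq$, then every value of $f(\cdot,z)$ on $Q(p)$ exceeds every value on $Q(q)$. For a chain of length $K$, Lemma A.3 therefore gives $K\le C_0(n'/L+1)$.

For the other bound, each tuple satisfies $m$ predicates. So at least $K/2$ members of the chain have $|p(D)|\le2mn'/K$. They also form a chain, and Lemma A.3 gives

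$$K/2\le C_0\big(2mn'/(KL)+1\big).$$

Hence $K\le2C_0+2\sqrt{C_0mn'/L}$. ∎

**Proof of Proposition 4.8.**

**(1) Sensitivity.** Let $W=\max\{M,\tau\}$. For COUNT and SUM we have $|E|\le M\le W$, and both $E$ and $W$ have sensitivity 1. So one change moves $E/W$ by at most $2/\tau$.

**(2) Faithfulness.** Let $\alpha=\lceil2\tau\rceil+1$. The score $S$ always lies in $[-1,1]$. If a predicate has $M\le\tau$, we can delete its tuples in both groups and insert one tuple to obtain either $S=1$ or $S=-1$. Such a predicate takes part in no comparison $\succ_\alpha$. So if $p\succ_\alpha q$, then $F=\tau S/2$ for both.

If $S(p;D)\ge0$, insert into group 2 a further $\alpha$ tuples of value 1 that satisfy $p$. The score of $p$ becomes $(E-\alpha)/M'$ with $M\le M'\le n+\alpha$. It therefore falls by at least $\alpha/(n+\alpha)$, and it still exceeds $S(q;D)$. If $S(p;D)<0$, then $S(q;D)<0$, and we raise the score of $q$ symmetrically. In both cases, since $\tau\le3n$,

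$$F(p;D)-F(q;D)\ge\frac\tau2\cdot\frac{\alpha}{n+\alpha}\ge\frac{\tau^2}{n+2\tau}\ge\frac{9gn}{7n}\ge g.\qquad∎$$

### A.3 MEDIAN

**Proof of Proposition 4.9.** Let $\Lambda=(gn^2)^{1/3}\le n$. A value $v$ is the lower median of a nonempty bag exactly when

$$\#\{\le v\}\ge\#\{>v\}\quad\text{and}\quad\#\{<v\}<\#\{\ge v\}.\tag{3}$$

**(1) Lower bound.** Let $1\le\alpha\le\Lambda/100$, and let $B$ be the least positive odd integer with $(B^2-1)g>32\alpha$. Then $3\le B\le3+6\sqrt{\alpha/g}$, which gives $B^2\le n$ and $4B\alpha\le n$.

Each group consists of $B$ blocks of $2\alpha$ tuples. Block $i$ of group 1 has value $iB/n$, and block $j$ of group 2 has value $j/n$. A predicate of *kind* $(i,j)$ selects everything except these two blocks. By (3), none of the four medians in its effect can be moved by $\alpha$ changes. Its effect is a constant minus $(iB-j)/n$, so the $B^2$ kinds form a $\succ_\alpha$-chain.

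Put the $B^2-2$ non-extreme kinds on separate attributes. One further predicate passes from the top kind to the bottom kind when four blocks are rewritten, which is a distance of at most $16\alpha$. Lemma 4.1 would give $(B^2-1)g\le32\alpha$, a contradiction.

**(2) Upper bound.** Let $r\ge8$, $L=\lfloor r/8\rfloor$ and $|D|\le n'$. For each group, let $V$ be the set of values at sorted positions $1,L+1,2L+1,\dots$, with $V=\{0\}$ if the group is empty.

Fix $p$ and one group. Let $v'$ be the median of the tuples of that group that fail $p$, and let $v$ be the largest element of $V$ with $v\le v'$. Fewer than $L$ tuples have values in $(v,v']$. If no tuple fails $p$, take any $v\in V$. Insert $2L$ tuples of value $v$ that fail $p$, and $2L$ tuples that satisfy $p$ and have the old median of the group as their value. By (3), the tuples failing $p$ now have median $v$, and the median of the group is unchanged.

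Doing this in both groups takes at most $r$ insertions. It gives $E(p;\cdot)$ one of at most $(n'/L+1)^2$ values, from a set that depends only on $D$. Different members of a $\succ_r$-chain must receive different values. For $r\ge\Lambda$ and $n'=n+r$, a chain thus has at most $(33n/\Lambda)^2=1089\Lambda/g$ elements. Apply Lemma 4.5 with $r=\lceil1089\Lambda\rceil$. ∎

### A.4 Private Top-$k$ Explanations

**Proof of Theorem 4.10(1).** Fix an influence function, and suppose that the output is $\alpha$-closed with probability at least $2/3$ on every database with at most $n$ tuples. Call a predicate *undecided* at $D$ if it is selected with probability in $[1/3,2/3]$.

**Step 1: a chain has fewer than $B=6^{11}$ undecided members.** Let $Z_p$ be the noise and $e_p=\exp(-(F(p;D)+Z_p)/\sigma)$. The $e_p$ are independent exponential variables. Let $T$ be the $k$-th smallest of them, so that $p$ is selected exactly when $e_p\le T$. Choose $\theta$ with $\Pr[T\le\theta]=1/6$.

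Realize the $e_p$ as the first arrivals of independent Poisson processes. Split $[0,10\theta]$ into ten windows of length $\theta$. Independently in each window, at least $k$ different processes have an arrival with probability $1/6$. Hence $\Pr[T>10\theta]\le(5/6)^{10}<1/6$.

It follows that an undecided $q$ has $\Pr[e_q\le10\theta]\ge1/6$ and $\Pr[e_q>\theta]\ge1/6$. As $e_q$ is exponential,

$$\Pr[e_q\le\theta]\ge1/60,\qquad\Pr[e_q>10\theta]\ge6^{-10}.$$

Suppose that $B$ members of a $\succ_\alpha$-chain are undecided, and split them into a lower and an upper half. Except with probability at most $2e^{-3}<0.1$, some $q$ in the lower half has $e_q\le\theta$ and some $p$ in the upper half has $e_p>10\theta$. Except with probability at most $1/3$, we have $\theta<T\le10\theta$. So with probability above $1/2$, some $q$ is selected while some $p\succ_\alpha q$ is not. This contradicts our assumption.

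**Step 2: a short path of databases.** Let $K=\lfloor2412B\alpha/\sigma\rfloor+1$. If $1\le\alpha\le c\Psi$ and $c$ is small enough, then $K\le k$ and $6400K\alpha\le n$.

Start from a base database with $K$ rungs, $k-K$ high predicates and $m-k\ge K$ low predicates. Rewrite the marked tuples one at a time so as to turn $K$ of the low predicates into high ones. This gives $200\alpha+1$ base databases, and consecutive ones are at distance at most 2. By Lemma A.1 the rungs form a chain in all of them.

In the first database, a closed list cannot contain a low predicate, since $k$ others lie above it. It therefore contains every rung. In the last database there are $k$ high predicates, so a closed list contains no rung. Along the path, the selection probability of each rung thus falls from at least $2/3$ to at most $1/3$.

**Step 3: counting.** A rung $q$ is selected when $Z_q$ exceeds the $k$-th largest noisy value of the other predicates minus $F(q;D)$. For fixed noise on the others, this threshold moves by at most 4 in one step. The Gumbel density is at most $1/(e\sigma)$, so the selection probability moves by less than $2/\sigma$.

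Each rung is therefore undecided in at least $\sigma/6-1\ge\sigma/12$ databases of the path. By Step 1,

$$K\sigma/12\le B(200\alpha+1)\le201B\alpha,$$

which contradicts the choice of $K$. ∎

**Proof of Theorem 4.10(2).** Let $g=\sigma\ln(3m^2)$. The difference of two Gumbel variables is logistic, so a gap of at least $g$ is reversed with probability at most $e^{-g/\sigma}$. With probability at least $2/3$ no such gap is reversed, and we assume that this happens. We give one influence function for each term of $\Psi$.

For the term $\sqrt{\sigma n}$, take the function of Theorem 4.7 with size bound $\max\{n,\lceil g\rceil\}$, restricted to $\mathcal P$. The output is consistent with margin $O(\sqrt{gn}+g)=O(\sqrt{\sigma n}\log m)$.

For the term $k\sigma$, let $r=\lceil gk\rceil$. Let the *depth* of $p$ at $D'$ be the number of elements in a longest $\succ_r$-chain strictly above $p$. Put

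$$G(p;D')=\max\{0,\,k-\text{depth}\},\qquad F(p;D)=\max_{D'}\big[gG(p;D')-\mathrm{dist}(D,D')\big].$$

Then $F$ is nonnegative and has sensitivity 1. The $k$ predicates with the largest $J(\cdot;D)$ have depth below $k$, so they have $F\ge g$. Hence every selected $q$ has $F(q;D)>0$.

The maximum for such a $q$ is attained at some $D'$ within distance $r$, with $G(q;D')\ge1$. If $p\succ_{2r}q$ at $D$, then (1) gives $G(p;D')\ge G(q;D')+1$. So $F(p;D)\ge F(q;D)+g$, and $p$ is listed before $q$. The margin is $2r=O(k\sigma\log m)$. ∎

**Proof of Proposition 4.11.** In each of $k$ rounds, let $\mathcal R$ be the set of predicates not yet selected. For $q\in\mathcal R$, let $\kappa(q;D)$ be the least $r\ge0$ such that no $p\in\mathcal R$ has $p\succ_rq$ at $D$.

By (1), $\kappa(q;\cdot)$ either has sensitivity 1 or is infinite on all databases. In the latter case we skip $q$ in this round. Select $q$ with probability proportional to $e^{-\kappa(q;D)/\sigma}$. By Proposition 2.1, the total cost is $k/(2\sigma^2)=\rho$.

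A maximizer of $J(\cdot;D)$ in $\mathcal R$ has $\kappa=0$. With $\alpha=\lceil\sigma\ln(3km)\rceil$, a round therefore selects a predicate with $\kappa>\alpha$ with probability at most $me^{-\alpha/\sigma}\le1/(3k)$. If no round does, the list is $\alpha$-consistent. ∎

### A.5 Supplementary

A set or function is *definable* if it is described by a first-order formula over $(\mathbb R,+,\times,<,\exp)$ with real constants. Every $f$ in Definition 4.4 is definable. A *definable family* is given by one such formula with additional real parameters. Wilkie [21] proved that this structure is o-minimal. We use three standard consequences [6, Chapters 3 and 6].

- **Uniform finiteness.** The members of a definable family of subsets of $\mathbb R$ have a bounded number of connected components.
- **Definable choice.** For a definable family of sets, some definable function of the parameters picks a point from every nonempty member.
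- **Uniform monotonicity.** For a definable family of maps $\mathbb R\to\mathbb R^d$, there is a number $\nu$ such that each member splits $\mathbb R$ into at most $\nu$ intervals or points, on each of which all its coordinates are weakly monotone.

The first lemma passes from the grids that databases provide to solid boxes.

**Lemma A.2.** *For every definable family $(X_\xi)$ of subsets of $\mathbb R^d$, there are integers $k_1,\dots,k_d\ge2$ with the following property. If $X_\xi\supseteq G_1\times\dots\times G_d$ with $|G_i|=k_i$, then $X_\xi\supseteq I_1\times\dots\times I_d$, where each $I_i$ is the closed interval between two consecutive points of $G_i$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. The sets

$$Y_{\xi,s,s'}=\{y\in\mathbb R^{d-1}:\{y\}\times[s,s']\subseteq X_\xi\}$$

form a definable family. Let $k_1,\dots,k_{d-1}$ be the integers for this family. By uniform finiteness, every set $\{s:(y,s)\notin X_\xi\}$ has at most $\nu$ components, for some fixed $\nu$. Put $k_d=\nu k_1\cdots k_{d-1}+2$.

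For $y\in G_1\times\dots\times G_{d-1}$, each of these components avoids $G_d$. It therefore meets at most one of the $k_d-1$ intervals between consecutive points of $G_d$. By the choice of $k_d$, some interval $I_d=[s,s']$ is met by no component for any such $y$. Then $Y_{\xi,s,s'}\supseteq G_1\times\dots\times G_{d-1}$, and the induction hypothesis gives $I_1,\dots,I_{d-1}$. ∎

**Lemma A.3.** *For every definable $f:\mathbb R^{2d}\to\mathbb R$ there is a constant $C_0$ with the following property. Let $z\in\mathbb R^d$, let $L\ge C_0$ be an integer, and let $R\ge L$. Suppose that $Q_1,\dots,Q_K\subseteq[-R,R]^d$ are translates of $\{0,\dots,L\}^d$ with $\max_{Q_i}f(\cdot,z)<\min_{Q_{i+1}}f(\cdot,z)$ for all $i<K$. Then $K\le C_0R/L$.*

*Proof.* Let $l_i$ and $u_i$ be the minimum and maximum of $f(\cdot,z)$ on $Q_i$. Apply Lemma A.2 to the family $\{x:l\le f(x,z)\le u\}$, with parameters $l,u,z$, and let $k^*$ be the largest of the resulting integers. We take $C_0\ge k^*$, so that $\delta=\lfloor L/k^*\rfloor\ge L/(2k^*)$. Each $Q_i$ contains a subgrid of spacing $\delta$ with the required numbers of points. So there is a closed cube of side $\delta$ in $[-R,R]^d$ on which $l_i\le f(\cdot,z)\le u_i$.

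Call $y$ *good for* $(l,u)$ if the cube $y+[0,\delta]^d$ lies in $[-R,R]^d$ and $l\le f(\cdot,z)\le u$ on it. Let $U(l)$ be the infimum of the $u$ for which a good point exists. We have just shown that $U(l_i)\le u_i$.

For $\eta>0$, definable choice gives a point $\gamma(l)$ that is good for $(l,U(l)+\eta)$. We put $\gamma(l)=0$ if no $u$ admits a good point. The point $\gamma(l)$ is a definable function of $(l,z,R,\delta,\eta)$. By uniform monotonicity, the map $l\mapsto\gamma(l)$ has at most $\nu$ pieces with monotone coordinates, where $\nu$ depends only on $f$.

Choose $\eta$ smaller than every $l_{i+1}-u_i$. On the cube at $\gamma(l_i)$, the values of $f(\cdot,z)$ lie in $[l_i,u_i+\eta]$. These intervals are pairwise disjoint, so the cubes are too. Hence $\|\gamma(l_{i+1})-\gamma(l_i)\|_1>\delta$.

On one monotone piece, the total $\ell_1$-variation of $\gamma$ is at most $2dR$. That piece therefore contains at most $1+2dR/\delta$ of the $l_i$. In conclusion,

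$$K\le\nu\,(1+2dR/\delta)\le\nu\,(1+4dk^*)\,R/L.\qquad∎$$
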